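\documentclass[12pt]{article}
\usepackage{enumerate,amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\def\T{\mathfrak{T}}
\def\J{\mathfrak{J}}
\def\E{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{The structure of trace-preserving positive maps that keep the entropy finite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe all trace-preserving positive linear maps $\Phi$, between quantum systems with separable Hilbert spaces, that send states of finite von Neumann entropy to states of finite entropy. For such a map the supremum $s$ of the output entropy over pure inputs is known to be finite.

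We show that there is an operator $0\leq T\leq I$ such that $S(\Phi(\rho))$ differs from $-\Tr T\rho\ln\rho$ by at most $2s+27$ for every state $\rho$. We also characterize these maps by a normal form with three parts: a completely positive one, a completely copositive one, and one confined by a Hamiltonian of the output system.

If $\Phi$ is completely positive, we construct Hamiltonians of the output and of the environment that certify the value of $s$ to within $1+\ln2$. They show that $\Phi$ has the same output entropies as a generalized erasure channel, up to $s+1+\ln 2$, in the presence of any reference system.

As applications, we prove the conjecture of Shirokov and Bulinski on tensor products of such channels with infinite-dimensional inputs, and we show that the private capacity of any finite-dimensional channel exceeds its one-shot coherent information by at most $6s+12$ nats.
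\end{abstract}

\tableofcontents

\section{Introduction}

A quantum state has finite entropy if and only if it has finite mean energy for some Hamiltonian $H$ with $\Tr e^{-H}<+\infty$ \cite{EC}. Shirokov \cite{OH} found the best Hamiltonian for a given state and used it to sharpen semicontinuity bounds. In this article we ask the corresponding question for transformations of states: \emph{which Hamiltonians certify that a map keeps the entropy finite, and what do such maps look like?}

A positive linear map $\Phi$ is called a \emph{PFE-map} if it preserves finiteness of the entropy. By \cite{PCE} this holds if and only if
\begin{equation}\label{s-def}
s(\Phi)\doteq\sup_{\|u\|=1}S(\Phi(\pr{u}))<+\infty .
\end{equation}
Shirokov and Bulinski \cite{SB} divided the PFE-channels with infinite-dimensional input into three classes. In class $\mathcal A$ the output entropy is finite for all inputs. In class $\mathcal B$ the entropy of the environment is finite for all inputs. Class $\mathcal C$ consists of the remaining channels. A Hamiltonian with $\Tr e^{-H}<+\infty$ whose mean is bounded at the output, or at the environment, certifies (\ref{s-def}), but a channel of class $\mathcal C$ has neither. To our knowledge, no description of this class, or of PFE-maps that are not completely positive, has been given. It was conjectured in \cite[Remark 2]{SB} that a tensor product of two channels with infinite-dimensional inputs is never a PFE-channel if one factor is of class $\mathcal C$.

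We obtain the following description. All its constants are independent of the dimensions, so it also has content for finite systems.
\begin{enumerate}[A)]
\item For every trace-preserving positive PFE-map there is an operator $0\leq T\leq I$ such that $S(\Phi(\rho))$ equals $-\Tr T\rho\ln\rho$ up to $2s(\Phi)+27$, for all $\rho$.
\item A trace-preserving positive map is a PFE-map if and only if it has the normal form (\ref{NF}) below.
\item For a channel, the right certificate is a \emph{pair} of Hamiltonians, one for the output and one for the environment, such that the smaller of the two energies has bounded mean. Such a pair determines $s(\Phi)$ to within $1+\ln2$. It also reduces the channel, up to a bounded change of entropies, to the channel that transmits its input with the effect $T$ and erases it otherwise.
\end{enumerate}

Two exact results lie behind these statements. The first is the theorem of Davies \cite[Section 2.3]{Davies}, a form of Wigner's theorem: a trace-preserving positive map with $s(\Phi)=0$ is constant or is induced by a linear or antilinear isometry. The three parts of our normal form correspond to these three cases. The second is the theorem of Flanders \cite{Flanders} on linear spaces of matrices of bounded rank, which is proved by perturbing a matrix of maximal rank. We borrow this idea and perturb a pure input of maximal output entropy. The Hamiltonian that appears is minus the logarithm of the corresponding output state. Up to a shift and a factor, it is the optimal Hamiltonian of this state found in \cite{OH} for $E=E_0$.

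Several related ideas should be credited. Second variations of the output entropy were used at its minima by Gour and Friedland \cite{GF}. A minimum over the two sides of a cut governs the asymptotic entanglement of assistance \cite{SVW} and the spectra of certain random tensor networks \cite{RTN}. The types of terms in (\ref{NF}) parallel those in the Khintchine inequality for second-order matrix chaos \cite{HP}. We do not use these results. Our substitute for complete positivity, Lemma \ref{fisher}, is a version of the Fisher information bound of Braunstein and Caves \cite{BC}.

The main theorems are stated and proved in Section 3. In Section 4 we determine to what extent $T$ is unique and express the three classes in terms of it. Section 5 contains examples. In Section 6 we prove the conjecture from \cite{SB} and estimate capacities. The Appendix contains the basic finite-dimensional lemmas and an approximation lemma.

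\section{Preliminaries}

All Hilbert spaces are separable and may be finite-dimensional. We write $\T(\H)$ for the trace class on $\H$ and $\S(\H)$ for the set of states. An \emph{effect} is an operator $T$ with $0\leq T\leq I$. The positive and negative parts of a Hermitian operator $X$ are $X_\pm\geq0$. Complex conjugation $\bar u$ and transposition $\rho^{\top}$ refer to a fixed orthonormal basis of the input space $\H_A$. Logarithms are natural. For $a,b\in[0,+\infty]$ we write
$$
a\approx_c b\qquad\textrm{if}\qquad a\leq b+c\quad\textrm{and}\quad b\leq a+c .
$$

Let $\eta(x)=-x\ln x$, $S(\rho)=\Tr\eta(\rho)$, and let $h$ be the binary entropy. For a positive trace-class operator $X$ put $\tS(X)=\Tr\eta(X)-\eta(\Tr X)$. This function is nonnegative, homogeneous and lower semicontinuous, and $\tS(CC^*)=\tS(C^*C)$. The standard bounds on the entropy of a mixture \cite{W} and the Gibbs inequality give
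\begin{equation}\label{mix}
\sum_z\tS(X_z)\leq\tS\Big(\sum_zX_z\Big)\leq\sum_z\tS(X_z)-\sum_z(\Tr X_z)\ln q_z
\end{equation}
whenever $X_z\geq0$, $\sum_z\Tr X_z<+\infty$, $q_z>0$ and $\sum_zq_z\leq1$. In particular, $\tS$ is monotone in the operator order, and for positive operators
\begin{equation}\label{dom}
X\leq Y_1+Y_2\quad\Rightarrow\quad\tS(X)\leq\tS(Y_1)+\tS(Y_2)+\Tr(Y_1+Y_2)\ln2 .
\end{equation}

We use the following result of \cite{PCE} (see also \cite[Theorem 1]{SB}). For a positive linear map $\Phi$, the PFE property, condition (\ref{s-def}) and the property
\begin{equation}\label{PCE}
\rho_n\to\rho,\quad S(\rho_n)\to S(\rho)<+\infty\quad\Rightarrow\quad S(\Phi(\rho_n))\to S(\Phi(\rho))<+\infty
\end{equation}
are equivalent.

A \emph{channel} is a trace-preserving completely positive map. It has the form $\Phi(\rho)=\Tr_EV\rho V^*$ with an isometry $V:\H_A\to\H_B\otimes\H_E$, and $\widehat\Phi(\rho)=\Tr_BV\rho V^*$ is the complementary channel. For an effect $T$ on $\H_A$, the generalized erasure channel (cf.~\cite{Fil}) is
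$$
\E_T(\rho)=\sqrt T\rho\sqrt T+[\Tr(I-T)\rho]\,\pr{0},
$$
where $|0\rangle$ is a unit vector orthogonal to $\H_A$. Its complementary channel is $\E_{I-T}$. Put
$$
S_T(\rho)\doteq\Tr T\eta(\rho)\in[0,+\infty].
$$
Let $\rho^{(r)}$ be the normalized truncation of a state $\rho$ to its $r$ largest eigenvalues. Then
\begin{equation}\label{trunc}
S_T(\rho^{(r)})\to S_T(\rho),\qquad S(\Phi(\rho^{(r)}))\to S(\Phi(\rho))\qquad\textrm{in }[0,+\infty]
\end{equation}
for any trace-preserving positive map $\Phi$. The first limit follows by monotone convergence, the second by the monotonicity and lower semicontinuity of $\tS$.

\begin{lemma}\label{erasure}
For any effect $T$ and any state $\rho$,
$$
\tS(\sqrt\rho\,T\sqrt\rho)\leq S_T(\rho)\leq S(\E_T(\rho))\leq\tS(\sqrt\rho\,T\sqrt\rho)+\ln2 .
$$
\end{lemma}

\begin{proof}
Let $X=\sqrt\rho\,T\sqrt\rho$. Then $S(\E_T(\rho))=\tS(X)+h(\Tr X)$, which gives the last inequality. By this identity and (\ref{trunc}) we may assume that $\rho$ has finite rank. Nonnegativity of the relative entropy gives $\tS(X)\leq-\Tr X\ln\rho=S_T(\rho)$, and likewise $\tS(\rho-X)\leq S(\rho)-S_T(\rho)$. The middle inequality now follows from $S(\rho)\leq\tS(X)+\tS(\rho-X)+h(\Tr X)$.
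\end{proof}

For a bounded operator $G$ let $a_k(G)=\inf\{\|G-F\|:\operatorname{rank}F<k\}$. For compact $G$ these are the singular values. Recall that
\begin{equation}\label{fan}
a_{2k-1}(G+G')\leq a_k(G)+a_k(G'),\qquad a_{2k-1}(GG')\leq a_k(G)a_k(G').
\end{equation}
If $G\geq0$ and $0<\lambda<a_k(G)$, then the spectral subspace of $G$ for $[\lambda,+\infty)$ has dimension at least $k$. We will use the two-sided ideal
$$
\J\doteq\Big\{G\;\Big|\;\|G\|_\J\doteq\sup_k\,a_k(G)\ln(4k)<+\infty\Big\}.
$$
Its positive elements are exactly the inverses of the Hamiltonians $H>0$ such that $\Tr e^{-\beta H}<+\infty$ for some $\beta>0$. As in \cite{OH}, a Hamiltonian may take the value $+\infty$ on a subspace.

\begin{lemma}\label{ideal}
A bounded Hermitian operator $G$ belongs to $\J$ if and only if $\Tr G\eta(\rho)$ is bounded on the set of finite-rank states.
\end{lemma}

\begin{proof}
Order the eigenvalues $\lambda_k$ of $\rho$ so that $\eta(\lambda_k)$ is non-increasing. Since $\eta(\lambda)\leq q-\lambda\ln q$ for all $q>0$, von Neumann's trace inequality gives
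$$
|\Tr G\eta(\rho)|\leq\sum_ka_k(G)\big[(4k)^{-2}+2\lambda_k\ln(4k)\big]\leq3\|G\|_\J .
$$
Conversely, let $|\Tr G\eta(\rho)|\leq c$. Take for $\rho$ the uniform state on a $k$-dimensional subspace of the spectral subspace of $\pm G$ for $[\lambda,+\infty)$. This gives $\lambda\ln k\leq c$ whenever $0<\lambda<a_k(G_\pm)$. So $G_\pm\in\J$.
\end{proof}

\section{The main results}

The first theorem does not assume complete positivity.

\begin{theorem}\label{main}
For a trace-preserving positive linear map $\Phi:\T(\H_A)\to\T(\H_B)$ the following properties are equivalent.
\begin{enumerate}[(i)]
\item $\Phi$ is a PFE-map.
\item There are an effect $T$ on $\H_A$ and a number $c<+\infty$ such that
\begin{equation}\label{law}
S(\Phi(\rho))\approx_c S_T(\rho)\qquad\textit{for all }\rho\in\S(\H_A).
\end{equation}
\item There are operators $K_j,L_j:\H_A\to\H_B$, $j=1,2,\ldots$, with
$$
\gamma\doteq\sup_{\|u\|=1}\sum_j(1+\ln j)\big(\|K_ju\|^2+\|L_j\bar u\|^2\big)<+\infty,
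$$
an operator $G\in\J$ on $\H_B$ and a bounded linear map $\Lambda:\T(\H_A)\to\T(\H_B)$ such that for all states $\rho$
\begin{equation}\label{NF}
\Phi(\rho)=\sum_jK_j\rho K_j^*+\sum_jL_j\rho^{\top}L_j^*+\big[G\Lambda(\rho)+(G\Lambda(\rho))^*\big].
\end{equation}
\end{enumerate}
If these properties hold and $s=s(\Phi)$, then one can take $c=2s+27$ in (ii), and one can achieve $\gamma\leq s+9$, $\|G\|_\J\leq4$ and $\|\Lambda(\rho)\|_1\leq4s+66$ for all states $\rho$ in (iii).
\end{theorem}

We call any effect $T$ satisfying (\ref{law}) with some finite $c$ a \emph{transmission operator} of $\Phi$.

For channels more is true. Call a pair of Hamiltonians $H_B$ on $\H_B$ and $H_E$ on $\H_E$ \emph{admissible} if
$$
\Tr e^{-H_B}+\Tr e^{-H_E}\leq1 .
$$
Let $H_B\wedge H_E$ be the minimum of the commuting operators $H_B\otimes I$ and $I\otimes H_E$. On a product of eigenvectors it equals the smaller of the two eigenvalues, which may be $+\infty$.

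\begin{theorem}\label{main-ch}
Let $\Phi(\rho)=\Tr_EV\rho V^*$ be a channel. For an admissible pair put
$$
c(H_B,H_E)\doteq\sup_{\|u\|=1}\langle Vu|H_B\wedge H_E|Vu\rangle .
$$
\begin{enumerate}[A)]
\item Every admissible pair satisfies $c(H_B,H_E)\geq s(\Phi)$. If $s(\Phi)<+\infty$, then some admissible pair satisfies
\begin{equation}\label{opt}
c(H_B,H_E)\leq s(\Phi)+1+\ln2 .
\end{equation}
\item If $c=c(H_B,H_E)$ is finite, then there is an effect $T$ on $\H_A$ such that
\begin{equation}\label{claw}
S(\Phi\otimes\Id_R(\rho))\approx_cS(\E_T\otimes\Id_R(\rho))
\end{equation}
for every system $R$ and every state $\rho\in\S(\H_A\otimes\H_R)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r-compl}
Apply (\ref{claw}) with trivial $R$, and then to a purification of a state $\rho\in\S(\H_A)$. By Lemma \ref{erasure} we obtain
\begin{equation}\label{both}
S(\Phi(\rho))\approx_{c+\ln2}S_T(\rho),\qquad S(\widehat\Phi(\rho))\approx_{c+\ln2}S_{I-T}(\rho).
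\end{equation}
So $T$ and $I-T$ are transmission operators of $\Phi$ and $\widehat\Phi$.
\end{remark}

\begin{remark}
The constant $c=s(\Phi)+1+\ln2$ in (\ref{claw}) is optimal up to an additive constant. Indeed, if $\Phi$ maps all states to one state of entropy $s$, then a pure input shows that (\ref{claw}) requires $c\geq s-\ln2$ for any $T$. We do not claim that the constants in Theorem \ref{main} are optimal.
\end{remark}

\begin{remark}
Keep only the terms with $j\leq k$ in (\ref{NF}) and replace $G$ by its best approximation of rank at most $k$. This changes every output by at most $(33s+537)/\ln(k+1)$ in the trace norm, whatever the dimensions are.
\end{remark}

Both theorems are first proved for \emph{regular} maps. By this we mean trace-preserving positive maps between finite-dimensional systems that send every state to an invertible state. Lemma \ref{approx} in the Appendix provides regular approximations $\Phi_n$ of a PFE-map $\Phi$. They are defined on the spans $\H_A^n$ of the first $n$ basis vectors.

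\begin{proof}[Proof of Theorem \ref{main}]
The implication (ii)$\Rightarrow$(i) holds because $S_T\leq S$.

To prove (iii)$\Rightarrow$(i), let $\rho$ be pure. Write $N$ for the total of the two sums in (\ref{NF}) and $W$ for the term in square brackets. The summands of $N$ have rank at most one. Giving the weight $1/(4j^2)$ to both summands with index $j$ in (\ref{mix}), we get $\tS(N)\leq2\gamma$. By (\ref{fan}), for $4k-3\leq m\leq4k$ we have $a_m(W_+)\leq a_m(W)\leq2a_k(G)a_k(\Lambda(\rho))$, while $\ln(2m^2)\leq3\ln(4k)$. Hence (\ref{mix}) gives
$$
\tS(W_+)\leq\sum_ma_m(W_+)\ln(2m^2)\leq24\,\|G\|_\J\|\Lambda(\rho)\|_1 .
$$
Since $\Phi(\rho)\leq N+W_+$, inequality (\ref{dom}) shows that $s(\Phi)<+\infty$.

It remains to derive (ii) and (iii), with the stated constants, from $s<+\infty$.\smallskip

\emph{Step 1: property (ii) for a regular map.} We use the objects $p_j$, $e_j$, $K_j$, $L_j$, $F_j^\pm$, $N$, $W$, $Q_k$ and $k(t)$ of Lemma \ref{basic} in the Appendix. By (\ref{b-1}), $T\doteq\sum_j(F_j^++F_j^-)$ is an effect.

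Fix a state $\rho$ and let $\lambda_1\geq\dots\geq\lambda_d$ be the eigenvalues of $W(\rho)_+$. Cauchy's interlacing theorem \cite{Bhatia} gives
$$
\sum_{i>k}\lambda_i\leq\Tr[Q_kW(\rho)Q_k]_+ .
$$
Put $k=k(t)$ and integrate over $(0,1)$ against $dt/t$. Since $i>k(t)$ means $t\geq p_i$, estimate (\ref{b-2}) yields $-\sum_i\lambda_i\ln p_i\leq s+16$. So $\tS(W(\rho)_+)\leq s+16$ by (\ref{mix}). The same holds for $W(\rho)_-$. We have
$$
\Phi(\rho)\leq N(\rho)+W(\rho)_+,\qquad N(\rho)\leq\Phi(\rho)+W(\rho)_-,
$$
and each of the four operators involved has trace at most $1$. By (\ref{dom}),
\begin{equation}\label{e-1}
|S(\Phi(\rho))-\tS(N(\rho))|\leq s+16+2\ln2 .
\end{equation}

The summands $K_j\rho K_j^*$ and $L_j\rho^{\top}L_j^*$ of $N(\rho)$ have the same nonzero spectra as the summands $\sqrt\rho\,F_j^+\sqrt\rho$ and $\sqrt\rho\,F_j^-\sqrt\rho$ of $\sqrt\rho\,T\sqrt\rho$. Apply (\ref{mix}) to both sums with the weights $p_j/2$. By (\ref{b-1}), the two entropies lie in one interval of length $s+8+\ln2$. Together with (\ref{e-1}) and Lemma \ref{erasure} this gives
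$$
|S(\Phi(\rho))-S_T(\rho)|\leq2s+24+4\ln2\leq2s+27 .
$$

\emph{Step 2: property (iii) for a regular map.} Since $p_j\leq1/j$, (\ref{b-1}) gives $\gamma\leq s+9$. Let $n_0=0$ and $n_r=\lfloor\exp(2^r)\rfloor$ for $r\geq1$. Put $\omega_r=\|Q_{n_r}W(\rho)Q_{n_r}\|_1$, so that $\omega_0\leq2$. Because $k(t)<1/t$, for $r\geq1$ we have
$$
\omega_r\leq\|Q_{k(t)}W(\rho)Q_{k(t)}\|_1\qquad\textrm{if}\quad\exp(-2^r)\leq t\leq\exp(-2^{r-1}).
$$
This interval has measure $2^{r-1}$ with respect to $dt/t$. So (\ref{b-2}) gives $\sum_{r\geq0}2^r\omega_r\leq4s+66$. Let $P_r=Q_{n_r}-Q_{n_{r+1}}$ and
$$
G=\sum_{r\geq0}2^{-r}P_r,\qquad\Lambda(\rho)=\sum_{r\geq0}2^rP_rW(\rho)\big(\tfrac12P_r+Q_{n_{r+1}}\big).
$$
Then $W(\rho)=G\Lambda(\rho)+(G\Lambda(\rho))^*$ and $\|\Lambda(\rho)\|_1\leq\sum_r2^r\omega_r$. Moreover, $G=\sum_ig_i\pr{e_i}$, where $g_i=2^{-r}$ for $n_r<i\leq n_{r+1}$. The sequence $g_i$ does not depend on $\Phi$, and $g_i\ln(4i)\leq2+\ln4<4$.\smallskip

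\emph{Step 3: the general case.} Apply Steps 1 and 2 to the maps $\Phi_n$ of Lemma \ref{approx}. Extend the resulting operators $T_n$, $K_{j,n}$, $L_{j,n}$ by zero, and extend the maps $\Lambda_n$ by first compressing the input to $\H_A^n$. Below, weak convergence means convergence in the weak operator topology.

Along a subsequence $T_n$ converges weakly to an effect $T$. By Lemma \ref{approx}, relation (\ref{law}) with $c=2s+27$ holds for every state supported in some $\H_A^m$. A finite-rank state is a limit of such states with the same eigenvalues, so (\ref{law}) extends to it by (\ref{PCE}). It extends to all states by (\ref{trunc}).

Fix an orthonormal basis $\{\phi_i\}$ of $\H_B$ and let $G_0=\sum_ig_i\pr{\phi_i}$. Let $U_n$ be the partial isometry that sends $\phi_i$ to the $i$-th vector of the basis $\{e_i\}$ of $\Phi_n$, and to zero if there is no such vector. Then $G_n\Lambda_n(\rho)=U_nG_0U_n^*\Lambda_n(\rho)$. By boundedness and separability, along a subsequence there are weak limits
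$$
K_{j,n}\to K_j,\qquad L_{j,n}\to L_j,\qquad U_n\to U,\qquad U_n^*\Lambda_n(\rho)\to\Lambda(\rho)
$$
for all $j$ and all $\rho\in\T(\H_A)$. Put $G=UG_0$, so that $\|G\|_\J\leq4$. The bounds on $\gamma$ and $\Lambda$ pass to the limit by weak lower semicontinuity of the norms.

Let $\rho=\pr u$ with $u\in\H_A^m$, and let $y\in\H_B$. Since $G_0$ is compact, $G_0U_n^*y\to G_0U^*y$ in norm. Hence $\langle y|G_n\Lambda_n(\rho)|y\rangle\to\langle y|G\Lambda(\rho)|y\rangle$. The series
$$
\sum_j\big(|\langle y|K_{j,n}u\rangle|^2+|\langle y|L_{j,n}\bar u\rangle|^2\big)
$$
converge term by term as $n\to+\infty$, and their tails are uniformly small by the bound on $\gamma$. Since $\Phi_n(\rho)\to\Phi(\rho)$, identity (\ref{NF}) holds for this $\rho$. It extends to all states because both sides are affine and continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-ch}]
\emph{Step 1: the Hamiltonians for a regular channel.} Let $x$ be a unit vector of maximal output entropy and $Vx=\sum_{i\leq d}\sqrt{p_i}\,e_i\otimes f_i$ a Schmidt decomposition, where $d=\dim\H_B$. Extend $\{f_j\}$ to a basis of $\H_E$ and put $p_j=0$ for $j>d$. Let $u$ be a unit vector and $Vu=\sum c_{ij}\,e_i\otimes f_j$. In the notation of Lemma \ref{levi} we have $\mu_i=\sum_j|c_{ij}|^2$ and $D_{ij}=c_{ij}\sqrt{p_j}$, so that lemma reads
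$$
\sum_{i,j}|c_{ij}|^2\,\frac{\eta(p_i)-\eta(p_j)}{p_i-p_j}\leq s(\Phi).
$$
Here the fraction means $\eta'(p_i)$ if $p_i=p_j$. It is the mean of the convex function $\eta'(p)=-1-\ln p$ between $p_i$ and $p_j$, so it is at least $-1-\ln\frac{p_i+p_j}2$. Put $\sigma_B=\frac12\Phi(\pr x)$ and $\sigma_E=\frac12\widehat\Phi(\pr x)$. We have shown that for all unit vectors $u$
\begin{equation}\label{logX}
\langle Vu|-\ln X|Vu\rangle\leq s(\Phi)+1,\qquad X\doteq\sigma_B\otimes I+I\otimes\sigma_E .
\end{equation}

\emph{Step 2: the Hamiltonians in general.} Let $s(\Phi)<+\infty$. Apply Step 1 to the isometries $V_n$ of Lemma \ref{approx}, and denote the resulting operators by $\sigma_B^n$, $\sigma_E^n$, $X_n$. Along a subsequence, the operators $\sigma_B^n$ and the compressions of $\sigma_E^n$ to $\H_E$ converge weakly to positive operators $\sigma_B$ and $\sigma_E$, each of trace at most $\frac12$. Define $X$ as in (\ref{logX}). For $Y\geq0$ and $t>0$,
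$$
\langle\psi|(t+Y)^{-1}|\psi\rangle=\sup_\xi\big[2\,\mathrm{Re}\langle\xi|\psi\rangle-\langle\xi|t+Y|\xi\rangle\big].
$$
Taking $\xi\in\H_B\otimes\H_E$, we obtain for $u\in\H_A^m$
$$
\langle Vu|(t+X)^{-1}|Vu\rangle\leq\liminf_n\,\langle V_nu|(t+X_n)^{-1}|V_nu\rangle .
$$
For $0\leq y\leq1$ we have $-\ln y=\int_0^{\infty}[(t+y)^{-1}-(t+1)^{-1}]\,dt$ with a nonnegative integrand. So Fatou's lemma gives (\ref{logX}) for unit vectors in $\bigcup_m\H_A^m$. By lower semicontinuity it holds for all unit vectors.

The pair $H_B=-\ln\sigma_B$, $H_E=-\ln\sigma_E$ is admissible. Since $\max\{a,b\}\geq(a+b)/2$, we have $H_B\wedge H_E\leq-\ln X+\ln2$. This proves (\ref{opt}).\smallskip

\emph{Step 3: a measurement of bounded entropy.} Take any admissible pair with $c=c(H_B,H_E)<+\infty$. List the nonzero eigenvalues of $e^{-H_B}$ and $e^{-H_E}$, with multiplicities, as one sequence $q_1\geq q_2\geq\ldots$. Let $Z_B$ and $Z_E$ be the sets of indices that come from $B$ and from $E$. Let $\pi_z$ be the rank-one projector onto the $z$-th eigenvector, tensored with the identity of the other system. The projectors $\pi_z$ commute. Put
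$$
\Pi_z=\pi_z\prod_{y<z}(I-\pi_y),\qquad F_z=V^*\Pi_zV,\qquad T=\sum_{z\in Z_E}F_z .
$$
The operator $H_B\wedge H_E$ equals $-\ln q_z$ on the range of $\Pi_z$ and $+\infty$ on the orthogonal complement of all these ranges. Hence
\begin{equation}\label{povm}
\sum_z\Pi_zV=V,\qquad\sum_zF_z=I,\qquad-\sum_z(\ln q_z)F_z\leq cI .
\end{equation}

\emph{Step 4: comparison of the entropies.} Let $\psi\in\H_A\otimes\H_R\otimes\H_{R'}$ purify $\rho$. Put $\xi_z=\Pi_zV\psi$ and $r_z=\|\xi_z\|^2$. By (\ref{povm}), $\sum_z\xi_z=V\psi$ and $-\sum_zr_z\ln q_z\leq c$. For a vector $\xi$ of the system $BERR'$ let
$$
\Ent(\xi)=\tS(\Tr_{ER'}\pr\xi)=\tS(\Tr_{BR}\pr\xi),
$$
and let $\Sigma=\sum_z\Ent(\xi_z)$. We show that both sides of (\ref{claw}) lie in $[\Sigma,\Sigma+c]$.

The left side is $\Ent(V\psi)$. The projector $\pi_z$ acts on one side of the cut $BR:ER'$. It fixes $\xi_z$ and annihilates $\xi_y$ for $y>z$. So, if $\zeta$ is a sum of vectors $\xi_y$ with $y>z$, then the marginal of $\xi_z+\zeta$ on the other side is the sum of the marginals of $\xi_z$ and $\zeta$. Repeated use of the first inequality in (\ref{mix}) gives $\Ent(V\psi)\geq\Sigma$. For the upper bound fix $m$ and let $d_z=q_z+\dots+q_m$. Use the second inequality in (\ref{mix}) with the weights $q_z/d_z$ and $d_{z+1}/d_z$. Downward induction on $z$ gives
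$$
\Ent(\xi_z+\dots+\xi_m)\leq\sum_{y=z}^m\big[\Ent(\xi_y)+r_y\ln(d_z/q_y)\big].
$$
Since $d_1\leq1$, we get $\Ent(\xi_1+\dots+\xi_m)\leq\Sigma+c$. By lower semicontinuity, $\Ent(V\psi)\leq\Sigma+c$.

If $z\in Z_B$, then the system $B$ is in a pure state in $\xi_z$. So $\Ent(\xi_z)=\tS(\omega_z)$, where $\omega_z=\Tr_{AR'}F_z\pr\psi$ acts on $\H_R$. If $z\in Z_E$, then $E$ is in a pure state, and $\Ent(\xi_z)=\tS(\omega_z)$, where now $\omega_z=\Tr_{AR}F_z\pr\psi$ acts on $\H_{R'}$. The operator
$$
\sum_z\omega_z=\Tr_{AR'}(I-T)\pr\psi\;\oplus\;\Tr_{AR}T\pr\psi
$$
on $\H_R\oplus\H_{R'}$ has the same nonzero spectrum as $\E_T\otimes\Id_R(\rho)$. By (\ref{mix}) its entropy lies in $[\Sigma,\Sigma+c]$. This proves B.

Finally, if $R$ and $R'$ are trivial, then $\Sigma=0$ and $\Ent(V\psi)\leq c$. So $s(\Phi)\leq c$, which completes the proof of A.
\end{proof}

\section{Properties of the transmission operator}

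The transmission operator is unique modulo $\J$. Its class is a complete invariant of the output entropy up to bounded functions.

\begin{proposition}\label{unique}
Let $\Phi$ and $\Phi'$ be trace-preserving positive PFE-maps with the same input space, and let $T$ and $T'$ be transmission operators of them. Then $T-T'\in\J$ if and only if there is $c<+\infty$ such that $S(\Phi(\rho))\approx_cS(\Phi'(\rho))$ for all states $\rho$.
\end{proposition}

\begin{proof}
By (\ref{law}) and (\ref{trunc}), the second property means that $\Tr(T-T')\eta(\rho)$ is bounded on finite-rank states. Apply Lemma \ref{ideal}.
\end{proof}

\begin{proposition}\label{classes}
Let $\Phi$ be a PFE-channel with infinite-dimensional input and with a transmission operator $T$. Then $\Phi$ is of class $\mathcal A$ if and only if $T\in\J$, and of class $\mathcal B$ if and only if $I-T\in\J$.
\end{proposition}

\begin{proof}
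By Proposition \ref{unique} we may assume that $T$ satisfies (\ref{both}). The output entropy is finite everywhere if and only if it is bounded. Indeed, if $S(\Phi(\rho_n))\geq2^n$ for all $n\geq1$, then it is infinite at $\sum_n2^{-n}\rho_n$ by (\ref{mix}). The same applies to $\widehat\Phi$. Now use (\ref{both}), (\ref{trunc}) and Lemma \ref{ideal}.
\end{proof}

\section{Examples}

In this section the input space is infinite-dimensional.

\begin{example}
The identity map and the transposition have $T=I$. A constant map whose output has finite entropy has $T=0$.

The transposition shows that the operators $L_j$ cannot be omitted from (\ref{NF}). Suppose that it has this form with all $L_j=0$. Let $P_n$ be the projector onto the span of the basis vectors with numbers $n$ and $n+1$. Since $G$ is compact, $\|P_nG\|\to0$. Compressing the input and the output by $P_n$, we would obtain the transposition of $2\times2$ matrices as a limit of completely positive maps, which is impossible.
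\end{example}

\begin{example}
By Lemma \ref{erasure}, $s(\E_T)\leq\ln2$ and $T$ is a transmission operator of $\E_T$. So every effect occurs. Take
$$
T=\sum_k(\ln 4k)^{-\alpha}\pr k,\qquad\alpha>0 .
$$
By Proposition \ref{classes}, $\E_T$ is of class $\mathcal A$ for $\alpha\geq1$ and of class $\mathcal C$ for $\alpha<1$.

By (\ref{mix}) and Propositions \ref{unique} and \ref{classes}, a convex mixture of a channel of class $\mathcal A$ and a channel of class $\mathcal B$ has a transmission operator $\lambda I$. For $\alpha<1$ no operator $T-\lambda I$ belongs to $\J$. So class $\mathcal C$ is strictly larger than the set of nontrivial mixtures of this kind, for which the tensor product conjecture was verified in \cite[Remark 2]{SB}.
\end{example}

\section{Applications}

\subsection{Tensor products of PFE-channels}

Proposition 3 in \cite{SB} decides whether $\Phi\otimes\Phi'$ is a PFE-channel except when both factors are of class $\mathcal C$. The next statement covers all cases and proves the conjecture made there.

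\begin{proposition}\label{tensor}
Let $\Phi$ and $\Phi'$ be channels with infinite-dimensional inputs. Then $\Phi\otimes\Phi'$ is a PFE-channel if and only if both are of class $\mathcal A$ or both are of class $\mathcal B$.
\end{proposition}

\begin{proof}
Sufficiency is \cite[Proposition 3A]{SB}. Let $\Phi\otimes\Phi'$ be a PFE-channel. Product inputs show that both factors are PFE-channels. Let $T$ and $T'$ be given by Theorem \ref{main-ch}. Two applications of (\ref{claw}) show that $\sigma\doteq s(\E_T\otimes\E_{T'})$ is finite.

Let $0<\lambda<a_k(T)$ and $0<\lambda'<a_k(I-T')$. There are projectors $P$, $P'$ of rank $k$ with $PTP\geq\lambda P$ and $P'(I-T')P'\geq\lambda'P'$. For a maximally entangled unit vector $\psi$ between their ranges,
$$
\E_T\otimes\E_{T'}(\pr\psi)\geq\frac{\lambda'}k\,\sqrt TP\sqrt T\otimes\pr0 .
$$
By the monotonicity of $\tS$ we get $\sigma\geq\lambda'\tS(PTP/k)\geq\lambda\lambda'\ln k$. Exchanging the roles of the factors as well, we obtain for all $k$
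\begin{equation}\label{prod}
a_k(T)\,a_k(I-T')\ln k\leq\sigma,\qquad a_k(I-T)\,a_k(T')\ln k\leq\sigma .
\end{equation}

One of the spectral subspaces of $T'$ for $[0,\frac12]$ and $[\frac12,1]$ is infinite-dimensional. In the first case $a_k(I-T')\geq\frac12$ for all $k$, so $T\in\J$ by (\ref{prod}). Then $T$ is compact, so $a_k(I-T)=1$ for all $k$, and (\ref{prod}) gives $T'\in\J$. In the second case the same argument gives $I-T\in\J$ and $I-T'\in\J$. It remains to apply Proposition \ref{classes}.
\end{proof}

\subsection{Quantum and private capacities}

Let $\Phi$ be a finite-dimensional channel. Put $I_c(\Phi,\rho)=S(\Phi(\rho))-S(\widehat\Phi(\rho))$ and $I_c(\Phi)=\max_\rho I_c(\Phi,\rho)$. The quantum and private capacities satisfy $I_c(\Phi)\leq C_{\rm q}(\Phi)\leq C_{\rm p}(\Phi)$, and
\begin{equation}\label{priv}
C_{\rm p}(\Phi)=\lim_{n\to+\infty}\frac1n\max_{\{r_x,\rho_x\}}\Big[I_c\Big(\Phi^{\otimes n},\sum_xr_x\rho_x\Big)-\sum_xr_xI_c(\Phi^{\otimes n},\rho_x)\Big],
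\end{equation}
where the maximum is over finite ensembles of input states \cite{Dev}. The difference $C_{\rm p}-I_c$ can be arbitrarily large \cite{LLSS}. We show that it is large only if some pure input has an output of large entropy.

\begin{proposition}\label{cap}
Let $\Phi$ be a finite-dimensional channel and $s=s(\Phi)$. Let $T$ satisfy (\ref{claw}) with $c=s+1+\ln2$, and put $q=\max_\rho\Tr[2T-I]_+\eta(\rho)$. Then
$$
q-2s-4.5\;\leq\;I_c(\Phi)\;\leq\;C_{\rm q}(\Phi)\;\leq\;C_{\rm p}(\Phi)\;\leq\;q+4s+7.5 .
$$
In particular, $C_{\rm p}(\Phi)\leq I_c(\Phi)+6s+12$.
\end{proposition}

\begin{proof}
Replace the factors of $\Phi^{\otimes n}$ by $\E_T$ one at a time, using (\ref{claw}) for the input state and for its purification. This gives
\begin{equation}\label{hybrid}
|I_c(\Phi^{\otimes n},\rho)-I_c(\E_T^{\otimes n},\rho)|\leq2nc .
\end{equation}

By (\ref{priv}) and (\ref{hybrid}), $C_{\rm p}(\Phi)\leq C_{\rm p}(\E_T)+4c$. Let $T_*=\max\{T,\frac12\}$ in the sense of functional calculus. If an effect $F\leq T_*$ commutes with $T_*$, then $\E_F$ is obtained from $\E_{T_*}$ by applying $\E_{FT_*^{-1}}$ to the transmitted part. Taking $F=T$ gives $C_{\rm p}(\E_T)\leq C_{\rm p}(\E_{T_*})$, since processing the output cannot increase $C_{\rm p}$. Taking $F=I-T_*$ shows that $\E_{T_*}$ is degradable, so $C_{\rm p}(\E_{T_*})=I_c(\E_{T_*})$ \cite{Smith}. Since $2T_*-I=[2T-I]_+$, Lemma \ref{erasure} gives $I_c(\E_{T_*})\leq q+\ln2$. Hence $C_{\rm p}(\Phi)\leq q+\ln2+4c\leq q+4s+7.5$.

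By von Neumann's trace inequality, the maximum defining $q$ is attained at a state that is diagonal in an eigenbasis of $T$. If $T$ has eigenvalues not exceeding $\frac12$, move the total weight of their eigenvectors onto one of them. Since $\eta\leq1/e$, the resulting state $\rho$ satisfies $\Tr(2T-I)\eta(\rho)\geq q-1/e$. Lemma \ref{erasure} and (\ref{hybrid}) give $I_c(\Phi)\geq q-1/e-\ln2-2c\geq q-2s-4.5$.
\end{proof}

\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\subsection*{A-1. Basic lemmas}

In this subsection $\Phi$ is a regular map, $s=s(\Phi)$, and $x$ is a unit vector at which the supremum (\ref{s-def}) is attained. Write
$$
M=\Phi(\pr x)=\sum_{i=1}^dp_i\pr{e_i},\qquad p_1\geq\dots\geq p_d>0 .
$$
For a unit vector $u$ put $M'=\Phi(\pr u)$ and $D=\Phi(|u\rangle\langle x|)$, and let $\mu_i=\langle e_i|M'|e_i\rangle$ and $D_{ij}=\langle e_i|D|e_j\rangle$. The positivity of $\Phi$ gives
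\begin{equation}\label{pencil}
M(z)\doteq\Phi(\pr{x+zu})=M+zD+\bar zD^*+|z|^2M'\geq0,\qquad z\in\mathbb C .
\end{equation}
Let $\ell(p,q)=\frac{\ln p-\ln q}{p-q}$ and $\ell(p,p)=1/p$.

\begin{lemma}\label{levi}
For every unit vector $u$,
$$
-\sum_i\mu_i\ln p_i-\sum_{i,j}|D_{ij}|^2\ell(p_i,p_j)\leq s .
$$
\end{lemma}

\begin{proof}
The function $f(z)=\Tr\eta(M(z))-\eta(\Tr M(z))-s\Tr M(z)$ is nonpositive and $f(0)=0$. Since $M>0$, for small Hermitian $Y$ the Daleckii--Krein formula \cite{Bhatia} gives
$$
\Tr\eta(M+Y)=\Tr\eta(M)-\Tr Y(I+\ln M)-\tfrac12\sum_{i,j}|Y_{ij}|^2\ell(p_i,p_j)+O(\|Y\|^3).
$$
Apply this expansion and its scalar version to $f$, and average over the circle $|z|=r$. The result is
$$
r^2\Big[-\sum_i\mu_i\ln p_i-\sum_{i,j}|D_{ij}|^2\ell(p_i,p_j)+|\Tr D|^2-s\Big]+O(r^3).
$$
So the expression in brackets is nonpositive.
\end{proof}

The next lemma will be applied to (\ref{pencil}) and to its compressions.

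\begin{lemma}\label{fisher}
Let $Y_0=\operatorname{diag}(m_1,\dots,m_n)>0$. Suppose that $Y_0+zY_1+\bar zY_1^*+|z|^2Y_2\geq0$ for all $z\in\mathbb C$. Then
$$
\sum_{a,b}\frac{|(Y_1)_{ab}|^2}{m_a+m_b}\leq\Tr Y_2 .
$$
\end{lemma}

\begin{proof}
Let $|\omega|=1$ and $X=\omega Y_1+\bar\omega Y_1^*$. Then $\lambda^2Y_0+\lambda X+Y_2\geq0$ for all real $\lambda$. Let $Z$ be Hermitian. Evaluate this inequality on each vector of an eigenbasis of $Z$, with $\lambda$ equal to its eigenvalue, and sum. This gives
$$
\Tr Y_0Z^2+\Tr XZ+\Tr Y_2\geq0 .
$$
The choice $Z_{ab}=-X_{ab}/(m_a+m_b)$ yields $\frac12\sum_{a,b}|X_{ab}|^2/(m_a+m_b)\leq\Tr Y_2$. It remains to average over $\omega$.
\end{proof}

Define linear operators $K_j$ and $L_j$ by
$$
K_ju=\sum_{i>j}\frac{\langle e_i|\Phi(|u\rangle\langle x|)|e_j\rangle}{\sqrt{p_i+p_j}}\,e_i,\qquad
L_j\bar u=\sum_{i>j}\frac{\langle e_i|\Phi(|x\rangle\langle u|)|e_j\rangle}{\sqrt{p_i+p_j}}\,e_i .
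$$
Put $F_j^+=K_j^*K_j$, $F_j^-=(L_j^*L_j)^{\top}$ and
$$
N(\rho)=\sum_j\big(K_j\rho K_j^*+L_j\rho^{\top}L_j^*\big),\qquad W=\Phi-N .
$$
Let $Q_k$ be the projector onto the span of $\{e_i:i>k\}$, so that $Q_k=0$ for $k\geq d$. For $t\in(0,1)$ let $k(t)$ be the number of indices $j$ with $p_j>t$.

\begin{lemma}\label{basic}
We have
\begin{equation}\label{b-1}
\sum_j(F_j^++F_j^-)\leq I,\qquad-\sum_j(\ln p_j)(F_j^++F_j^-)\leq(s+8)I .
\end{equation}
For every state $\rho$ and for both signs,
\begin{equation}\label{b-2}
\int_0^1\Tr\big[Q_{k(t)}W(\rho)Q_{k(t)}\big]_\pm\,\frac{dt}t\leq s+16 .
\end{equation}
\end{lemma}

\begin{proof}
The functions $X\mapsto\Tr X_\pm$ are convex, so it suffices to prove (\ref{b-2}) for $\rho=\pr u$. Fix a unit vector $u$ and put
$$
w_{ij}=\frac{|D_{ij}|^2}{p_i+p_j},\qquad v_j=\langle u|F_j^++F_j^-|u\rangle=\sum_{i>j}(w_{ij}+w_{ji}).
$$
By Lemma \ref{fisher}, $\sum_jv_j\leq\sum_{i,j}w_{ij}\leq1$. This is the first inequality in (\ref{b-1}).

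In the rest of the proof $k=k(t)$, and $\int$ denotes integration over $(0,1)$ against $dt/t$. For $j\leq k$ put
$$
\kappa_j=\sqrt{t/p_j}<1,\qquad\alpha_j=p_j^{-1/2}Q_kDe_j,\qquad\beta_j=p_j^{-1/2}Q_kD^*e_j .
$$
Since $p_i+p_j\leq2p_j$ for $i>j$, we have $\|\alpha_j\|^2+\|\beta_j\|^2\leq2v_j$. Define
$$
\Delta(t)=Q_kM'Q_k-\sum_{j\leq k}\big(\pr{\alpha_j}+\pr{\beta_j}\big),\qquad
\epsilon(t)=\sum_{j\leq k}\kappa_j(\mu_j+2v_j).
$$
The condition $j\leq k$ means $t<p_j$. We have
$$
\int_0^{p_j}\kappa_j\,\frac{dt}t=2,\qquad\int_0^{p_j}\kappa_j^2\,\frac{dt}t=1,
$$
and hence $\int\epsilon\leq6$. We will show that maximality makes the trace of $\Delta(t)$ small on average, and that positivity makes $\Delta(t)$ almost positive.\smallskip

\emph{Step 1: the trace of $\Delta(t)$.} Direct integration gives
$$
\int\Tr\Delta=-\sum_i\mu_i\ln p_i-\sum_{j<i}\big(|D_{ij}|^2+|D_{ji}|^2\big)\frac{\ln(p_j/p_i)}{p_j}.
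$$
For $p_i\leq p_j$ we have $\ell(p_i,p_j)\leq1/p_i$, and therefore
$$
\ell(p_i,p_j)-\frac{\ln(p_j/p_i)}{p_j}=\frac{p_i}{p_j}\,\ell(p_i,p_j)\leq\frac1{p_j}\leq\frac2{p_i+p_j}.
$$
This includes the case $i=j$. So Lemma \ref{levi} gives
\begin{equation}\label{trD}
\int\Tr\Delta\leq s+2\sum_{i,j}w_{ij}\leq s+2 .
\end{equation}

\emph{Step 2: the negative part of $\Delta(t)$.} Let $\Pi\leq Q_k$ be any projector. Choose an orthonormal basis $\{f_a\}$ of its range that diagonalizes $\Pi M\Pi$. The eigenvalues $m_a$ lie in $(0,t]$. Let
$$
C=\Pi+\sum_{j\leq k}\sqrt{\kappa_j}\,\pr{e_j}
$$
and apply Lemma \ref{fisher} to $CM(z)C$ on the range of $C$. The operator $CMC$ is diagonal in the basis $\{f_a\}\cup\{e_j\}_{j\leq k}$, with the entries $m_a$ and $\kappa_jp_j$. Drop the terms in which both basis vectors are among the $e_j$ with $j\leq k$, and use $m_a\leq t$ in the mixed terms. We obtain
$$
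\sum_{a,b}\frac{|\langle f_a|D|f_b\rangle|^2}{m_a+m_b}
+\sum_{j\leq k}\frac{\kappa_jp_j}{t+\kappa_jp_j}\big(\|\Pi\alpha_j\|^2+\|\Pi\beta_j\|^2\big)
\leq\Tr\Pi M'+\sum_{j\leq k}\kappa_j\mu_j .
$$
The fraction in the second sum equals $1/(1+\kappa_j)\geq1-\kappa_j$. Hence
\begin{equation}\label{key}
\sum_{a,b}\frac{|\langle f_a|D|f_b\rangle|^2}{m_a+m_b}\leq\Tr\Pi\Delta(t)+\epsilon(t).
\end{equation}
Take for $\Pi$ the support projector of $\Delta(t)_-$. Then (\ref{key}) gives $\Tr\Delta(t)_-\leq\epsilon(t)$. With (\ref{trD}) this yields
\begin{equation}\label{pmD}
\int\Tr\Delta_-\leq6,\qquad\int\Tr\Delta_+\leq s+8 .
\end{equation}
Now take $\Pi=Q_k$ with the basis $\{e_i\}_{i>k}$. Then (\ref{key}) gives
$$
\sum_{j>k}v_j\leq\sum_{i,j>k}w_{ij}\leq\Tr\Delta(t)+\epsilon(t).
$$
After integration we get
\begin{equation}\label{tail}
-\sum_jv_j\ln p_j=\int\sum_{j>k}v_j\leq s+8 .
\end{equation}
This is the second inequality in (\ref{b-1}).\smallskip

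\emph{Step 3: the remainder.} For $j\leq k$ let $\alpha_j'=Q_kK_ju$ and $\beta_j'=Q_kL_j\bar u$. For $j>k$ the vectors $K_ju$ and $L_j\bar u$ lie in the range of $Q_k$. So
$$
Q_kW(\pr u)Q_k=\Delta(t)+\Theta(t)-\sum_{j>k}\big(\pr{K_ju}+\pr{L_j\bar u}\big),
$$
where
$$
\Theta(t)=\sum_{j\leq k}\big(\pr{\alpha_j}-\pr{\alpha_j'}+\pr{\beta_j}-\pr{\beta_j'}\big).
$$
For $i>k$, the $i$-th coordinate of $\alpha_j'$ is that of $\alpha_j$ multiplied by $(1+p_i/p_j)^{-1/2}$. This factor lies in $[1-\kappa_j^2/2,\,1]$. Hence
$$
\big\|\pr{\alpha_j}-\pr{\alpha_j'}\big\|_1\leq2\|\alpha_j\|\,\|\alpha_j-\alpha_j'\|\leq\kappa_j^2\|\alpha_j\|^2,
$$
and likewise for $\beta_j$. So $\|\Theta(t)\|_1\leq2\sum_{j\leq k}\kappa_j^2v_j$ and $\int\|\Theta\|_1\leq2$.

The functions $X\mapsto\Tr X_\pm$ are subadditive. By (\ref{pmD}) and (\ref{tail}), the integral in (\ref{b-2}) is at most $(s+8)+2$ for the positive part and at most $6+2+(s+8)$ for the negative part.
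\end{proof}

\subsection*{A-2. Approximation by regular maps}

Recall that $\H_A^n$ is the span of the first $n$ basis vectors of $\H_A$. It is the whole space if $n\geq\dim\H_A$.

\begin{lemma}\label{approx}
Let $\Phi$ be a trace-preserving positive map with $s(\Phi)<+\infty$. There are finite-dimensional subspaces $\H_B^n\subseteq\H_B$ and regular maps $\Phi_n:\T(\H_A^n)\to\T(\H_B^n)$ such that $\limsup_ns(\Phi_n)\leq s(\Phi)$ and
$$
\Phi_n(\rho)\to\Phi(\rho),\qquad S(\Phi_n(\rho))\to S(\Phi(\rho))
$$
for every state $\rho$ supported in some $\H_A^m$.

If $\Phi$ is a channel with isometry $V$, then the maps $\Phi_n$ are channels with isometries $V_n:\H_A^n\to\H_B^n\otimes(\H_E\oplus\ell_2)$ such that $V_nu\to Vu$ for all $u\in\bigcup_m\H_A^m$.
\end{lemma}

\begin{proof}
Let $\delta_n=1/(4n)$ and let $I_n$ be the projector onto $\H_A^n$. Choose a finite-rank projector $P_n$ on $\H_B$ with $\Tr(I-P_n)\Phi(I_n)\leq\delta_n$. Let $\H_B^n$ be its range, and let $\tau_n$ be an invertible state on $\H_B^n$ with $S(\tau_n)\leq1$. Put
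$$
\Phi_n(\rho)=(1-\delta_n)P_n\Phi(\rho)P_n+r_n(\rho)\tau_n,\qquad r_n(\rho)=\Tr\rho-(1-\delta_n)\Tr P_n\Phi(\rho).
$$
For a state $\rho$ on $\H_A^n$ we have $\rho\leq I_n$, so $\delta_n\leq r_n(\rho)\leq2\delta_n$. Hence $\Phi_n$ is regular and $\Phi_n(\rho)\to\Phi(\rho)$ in the trace norm. Since $\tS(P_nXP_n)=\tS(\sqrt XP_n\sqrt X)\leq\tS(X)$ for $X\geq0$, inequality (\ref{mix}) gives
$$
S(\Phi_n(\rho))\leq S(\Phi(\rho))+2\delta_n+h(2\delta_n).
$$
This proves the bound on $s(\Phi_n)$. Together with lower semicontinuity it proves the convergence of the entropies.

The map $\rho\mapsto r_n(\rho)\tau_n$ is completely positive, so it has a dilation $V_n':\H_A^n\to\H_B^n\otimes\ell_2$ with $\|V_n'\|^2\leq2\delta_n$. If $\Phi$ is a channel, take $V_n=\sqrt{1-\delta_n}\,(P_n\otimes I)V\oplus V_n'$.
\end{proof}

\end{document}
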